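\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gap}{\operatorname{gap}}

\title{Finite-Time Analysis of Variance-Reduced Constrained Actor-Critic Algorithms, with a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic methods are a standard tool for constrained Markov decision processes (C-MDPs) with long-run average costs. Panda and Bhatnagar showed that $\tO(\epsilon^{-2.5})$ Markovian samples suffice to reach $\EE\|\nabla_\theta L(\theta,\gamma)\|^2\le\epsilon+\cO(\epsilon_{\rm app})$, where $L$ is the Lagrangian and $\epsilon_{\rm app}$ is the approximation error of the critic. Later work in this setting obtained $\tO(\epsilon^{-2})$. We determine the optimal exponent. We give a constrained actor-critic algorithm and a constrained natural actor-critic algorithm that need $\tO(\epsilon^{-1.5})$ transitions of a single trajectory. The guarantee has no $\epsilon_{\rm app}$ term and also covers the Lagrange multipliers, so that it yields an approximate KKT point under a constraint qualification. We then prove that every algorithm needs $\widetilde\Omega(\epsilon^{-1.5})$ transitions in the worst case. The lower bound holds for ordinary interaction with an MDP, with a known policy class that has only $\cO(\log(1/\epsilon))$ parameters.
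\end{abstract}

\section{Introduction}

In safe reinforcement learning, an agent minimizes one long-run cost while keeping several others below given thresholds. The usual model is a C-MDP \cite{altman}. When its transition law is unknown, a constrained actor-critic algorithm forms a Lagrangian and adjusts three objects from observed transitions: a value estimate, a policy parameter $\theta$, and a vector $\gamma$ of multipliers.

Panda and Bhatnagar \cite{pb24} gave a finite-time analysis of two such algorithms, for average costs, linear critics and Markovian sampling. For both they proved
\begin{equation}\label{eq:old}
\min_{t\le T}\EE\|\nabla_\theta L(\theta_t,\gamma(t))\|^2\le \epsilon+\cO(\epsilon_{\rm app})
\quad\text{with}\quad T=\tO(\epsilon^{-2.5}).
\end{equation}
They later obtained a sample complexity of $\tO(\epsilon^{-2})$ for a constrained natural critic-actor algorithm \cite{pb25}. This is the best bound we know of in this setting.

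Three questions remain. The first is the best possible exponent. The second is whether the floor $\epsilon_{\rm app}$ is necessary. The third concerns the constraints: \eqref{eq:old} can hold with $\gamma$ fixed at zero, so by itself it says nothing about feasibility. We address all three. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\caption{Finite-time results for a single Markovian trajectory. Here $\epsilon$ bounds a squared error.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Criterion & Constraints & Samples & Error floor\\
\midrule
Wu et al.\ \cite{wu} & average & no & $\tO(\epsilon^{-2.5})$ & yes\\
Chen and Zhao \cite{chen} & average & no & $\tO(\epsilon^{-2})$ & yes\\
Dong et al.\ \cite{dong} & discounted & no & $\cO(\epsilon^{-1.5})$ & yes\\
Panda and Bhatnagar \cite{pb24} & average & yes & $\tO(\epsilon^{-2.5})$ & yes\\
Panda and Bhatnagar \cite{pb25} & average & yes & $\tO(\epsilon^{-2})$ & yes\\
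\midrule
Corollary~\ref{cor:main} & average & yes & $\tO(\epsilon^{-1.5})$ & no\\
Theorem~\ref{thm:lower} (any algorithm) & average & yes or no & $\widetilde\Omega(\epsilon^{-1.5})$ & --\\
\bottomrule
\end{tabular}
\end{table}

The contributions are as follows.\\
\textit{(a)} We give variance-reduced constrained actor-critic (VC-AC) and natural actor-critic (VC-NAC) algorithms with sample complexity $\tO(\epsilon^{-1.5})$ and no approximation floor. The proof uses a subset of the assumptions of \cite{pb24}. The algorithms differ from those of \cite{pb24}, and we do not claim this rate for the original recursions.\\
\textit{(b)} The same bound holds for the squared optimality gap in $\gamma$. With a feasible start and a constraint qualification, the output is also nearly feasible and nearly complementary.\\
\textit{(c)} We prove that $\widetilde\Omega(\epsilon^{-1.5})$ transitions are necessary, even for the weaker requirement \eqref{eq:old} with $\epsilon_{\rm app}=0$. The learner may know the policy class, choose its actions freely and use unlimited computation.\\
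\textit{(d)} The lower bound persists for MDPs with two actions and polylogarithmic mixing time.

\medskip\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q=(x^\top Qx)^{1/2}$, and $x_+=\max(x,0)$. Total variation distance is written $d_{TV}$. The symbols $\tO$ and $\widetilde\Omega$ hide powers of logarithms. All cited rates are converted so that $\epsilon$ bounds a \emph{squared} norm. Thus our $\epsilon^{-1.5}$ is the $\epsilon^{-3}$ of papers that bound the norm itself.

\section{Related Work}

Constrained actor-critic algorithms go back to Borkar \cite{borkar}. Bhatnagar and Lakshmanan \cite{bl} treated average costs with function approximation. The finite-time result \eqref{eq:old} extends the unconstrained analysis of Wu et al.\ \cite{wu}, whose rate was improved by Chen and Zhao \cite{chen}. Another line of work bounds the global optimality gap, up to approximation errors, under additional conditions such as Fisher non-degeneracy. See \cite{ganesh} for variance-reduced methods with average rewards, and \cite{xu25} for constraints. Those guarantees are not comparable with ours.

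Our gradient estimator is built from known parts. The recursion is that of SARAH and SPIDER \cite{sarah,spider}. Importance weights were brought into variance-reduced policy gradient by Papini et al.\ \cite{papini}, and Xu et al.\ \cite{srvr} obtained $\cO(\epsilon^{-1.5})$ for unconstrained episodic problems. Short steps are used to control the weights in \cite{tsivr,barakat}. Truncating the gradient at the scale of the mixing time is in the spirit of \cite{baxter}. The closest actor-critic result is by Dong et al.\ \cite{dong}, who apply importance corrections and a lagged critic to consecutive pieces of one trajectory. Their problem is discounted and unconstrained, and their bound has a bias floor.

Our actor step minimizes a linearized exact penalty over a ball. This step and its criticality measure are classical; see Cartis et al.\ \cite{cgt}. When constraint values are noisy, estimating them usually dominates the sample cost. Cui et al.\ \cite{cui} reach $\cO(\epsilon^{-1.5})$ for equality constraints with Lipschitz Hessians and uniformly nonsingular Jacobians. For inequality constraints, the bounds surveyed by Curtis et al.\ \cite{curtis} are $\cO(\epsilon^{-2.5})$ or larger. We avoid this loss by updating the estimated constraint values with the same linear model that chooses the step.

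Arjevani et al.\ \cite{arjevani} proved an $\Omega(\epsilon^{-1.5})$ lower bound for stochastic gradient oracles. Paczolay et al.\ \cite{paczolay} proved one for a policy-optimization oracle that hides states and actions and lets rewards depend on $\theta$. They point out that it does not apply directly to ordinary interaction with an MDP. Theorem~\ref{thm:lower} is a lower bound in that model. Its construction borrows the hidden descending path of Vavasis \cite{vavasis} and Bubeck and Mikulincer \cite{bm}, and the use of a periodic function from Hollender and Zampetakis \cite{hz}. Those works concern exact oracles, as do the recent low-dimensional bounds in \cite{lowdim}. Our construction additionally makes each unit of progress along the path statistically expensive, and realizes the function as an average cost.

\section{Preliminaries}

\subsection{Constrained Markov Decision Processes}

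The state space $S$ and action space $A$ are finite. At time $t$ the agent sees $s_t$ and chooses a feasible action $a_t$. It then sees $s_{t+1}$ and costs $h_0(t),\dots,h_N(t)$. Given the past, the joint law of the next state and the costs depends only on $(s_t,a_t)$. This law is unknown. Costs are bounded and nonnegative, and we scale them to lie in $[0,1]$. The process is never reset.

The policies $\pi_\theta$, $\theta\in\RR^d$, form a known class and give positive probability to each feasible action. We write $\Psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. The state transition matrix under $\pi_\theta$ is $P_\theta$, with stationary distribution $\mu_\theta$.

\subsection{The Objective and Lagrange Relaxation}

Let $G_i(\theta)$ be the long-run average of $h_i$ under $\pi_\theta$, and let $G=(G_0,\dots,G_N)$. The problem is to minimize $J=G_0$ subject to $G_i\le\alpha_i$ for $1\le i\le N$, where $\alpha_i\in(0,1]$. As in \cite{pb24}, the multipliers range over a box $[0,M]^N$, and
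\[
L(\theta,\gamma)=J(\theta)+\sum_{i=1}^N\gamma_i\,(G_i(\theta)-\alpha_i).
\]
Put $\bar M=1+NM$. For $U\in\RR^{N+1}$ define
\[
\Phi(U)=U_0+M\sum_{i=1}^N(U_i-\alpha_i)_+,\qquad
\gap(U,\gamma)=\sum_{i=1}^N\big[(M-\gamma_i)(U_i-\alpha_i)_++\gamma_i(\alpha_i-U_i)_+\big].
\]
Then $\Phi(G(\theta))=\max_{\gamma'\in[0,M]^N}L(\theta,\gamma')$ and $\gap(G(\theta),\gamma)=\Phi(G(\theta))-L(\theta,\gamma)$. We measure the quality of a pair by the residual
\[
\cR(\theta,\gamma)=\|\nabla_\theta L(\theta,\gamma)\|+\gap(G(\theta),\gamma).
\]
Both terms are nonnegative. Only the first appears in \eqref{eq:old}.

\subsection{The VC-AC and VC-NAC Algorithms}

\paragraph{Critic.} Each state has a feature vector $f_s$. For each cost $i$ we keep a linear critic $v_i$ and a running mean $\bar h_i$. We also keep a Fisher matrix estimate $\mathcal I$. All start at zero. After every transition, with any step size $\omega_t\in(0,1]$ and with $\Psi_t$ the score of the action just taken, we update
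\begin{equation}\label{eq:critic}
\begin{gathered}
v_i\leftarrow\Gamma\big(v_i+\omega_t[h_i(t)-\bar h_i+v_i^\top(f_{s_{t+1}}-f_{s_t})]f_{s_t}\big),\\
\bar h_i\leftarrow(1-\omega_t)\bar h_i+\omega_th_i(t),\qquad
\mathcal I\leftarrow(1-\omega_t)\mathcal I+\omega_t\Psi_t\Psi_t^\top .
\end{gathered}
\end{equation}
Here $\Gamma$ projects onto the ball of radius $U_v$. The actor uses the metric $Q=I+\nu\mathcal I$. The choice $\nu=0$ gives VC-AC, and $\nu>0$ gives VC-NAC with a damped Fisher matrix.

\paragraph{Blocks.} A \emph{block} consists of $2H$ consecutive transitions under one policy, starting wherever the previous block ended. Number its transitions $0,\dots,2H-1$. Using the values of $v_i$ and $\bar h_i$ \emph{at the start of the block}, set
\[
X_i=h_i(H),\qquad
Y_i(\theta)=\Psi_\theta(s_H,a_H)\sum_{t=H}^{2H-1}\big[h_i(t)-\bar h_i+v_i^\top(f_{s_{t+1}}-f_{s_t})\big].
\]
For a block run under $\pi_{\theta'}$, also set
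\[
Z_i(\theta,\theta')=Y_i(\theta')-w\,Y_i(\theta),\qquad
w=\prod_{t=0}^{2H-1}\frac{\pi_\theta(a_t|s_t)}{\pi_{\theta'}(a_t|s_t)} .
\]
The weight covers the first half of the block too, so it corrects for the change in the stationary distribution.

\paragraph{Actor and multipliers.} Given estimates $U_i$ of $G_i$ and $W_i$ of $\nabla G_i$, write $W_\gamma=W_0+\sum_{i\ge1}\gamma_iW_i$. Let $(x,\gamma)$ be a saddle point, chosen by a fixed measurable rule, of
\begin{equation}\label{eq:saddle}
\min_{\|x\|_Q\le1}\ \max_{\gamma\in[0,M]^N}\ \Big\{U_0+\sum_{i=1}^N\gamma_i(U_i-\alpha_i)+\langle W_\gamma,x\rangle\Big\}.
\end{equation}
One exists by the minimax theorem. Finding it is a convex problem that uses no samples. If $W_\gamma\ne0$, then $x$ is the normalized natural gradient direction $-Q^{-1}W_\gamma/\|W_\gamma\|_{Q^{-1}}$. The estimated residual is
\begin{equation}\label{eq:rhat}
\hat r=\|W_\gamma\|_{Q^{-1}}+\gap(U,\gamma).
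\end{equation}

\begin{algorithm}[H]
\caption{VC-AC ($\nu=0$) and VC-NAC ($\nu>0$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} $\theta_0$ and positive integers $K,H$. Set $\theta=\theta_0$ and $n=K^2$. Run \eqref{eq:critic} throughout.
\FOR{epochs $e=1,\dots,K$}
\STATE Run $n$ blocks under $\pi_\theta$. For $0\le i\le N$, let $U_i$ and $W_i$ be the averages of $X_i$ and $Y_i(\theta)$.
\FOR{$j=0,\dots,n-1$}
\STATE Compute $(x,\gamma)$ and $\hat r$ from \eqref{eq:saddle} and \eqref{eq:rhat}. Record $(\theta,\gamma,\hat r,\Phi(U))$.
\STATE Set $\theta'=\theta+x/n$, and $U_i\leftarrow U_i+\langle W_i,x\rangle/n$ for all $i$.
\STATE Run one block under $\pi_{\theta'}$. Set $W_i\leftarrow W_i+Z_i(\theta,\theta')$ for all $i$, and $\theta\leftarrow\theta'$.
\ENDFOR
\ENDFOR
\STATE Among the records whose $\Phi(U)$ is at most that of the first record, take one with least $\hat r$. \textbf{Output} its pair $(\hat\theta,\hat\gamma)$.
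\end{algorithmic}
\end{algorithm}

The algorithm uses $T=4HK^3$ transitions. We write $\theta_{e,j}$, $U(e,j)$ and $W(e,j)$ for its variables after $j$ inner iterations of epoch $e$, where $0\le j\le n$.

\section{Finite-Time Convergence Results}

This section states the results and outlines the arguments. Complete proofs are in the appendix.

\subsection{Assumptions and Basic Results}

\begin{assumption}\label{as:feat}
$\|f_s\|\le1$ for all $s$.
\end{assumption}

\begin{assumption}[Uniform ergodicity]\label{as:erg}
There are $b>0$ and $k\in(0,1)$ with $d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le bk^t$ for all $\theta$, $s$ and $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:pol}
$\|\Psi_\theta(s,a)\|\le D$ and $\|\Psi_\theta(s,a)-\Psi_{\theta'}(s,a)\|\le M_m\|\theta-\theta'\|$ for all $\theta,\theta',s,a$.
\end{assumption}

These are Assumptions 1, 4 and 5(a,b) of \cite{pb24}. We do not need its Assumption 2 (a negative definite TD matrix) or Assumption 3 (a bound on the approximation error). We also omit its Assumption 5(c). That condition asks the rank-one matrix $\Psi\Psi^\top$ to be positive definite, which is possible only if $d=1$. Damping replaces it, since
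\[
I\preceq Q\preceq\kappa^2I,\qquad \kappa=\sqrt{1+\nu D^2}.
\]

Define $U_V=b/(1-k)$, $U_L=D(1+2U_V)$, and
\[
\beta_H=bk^{H-1}\big(1+2U_L+2D(U_v+U_V)\big),\qquad
C_H=\max\{1,\ (H+2U_v)(D+M_m+4HD^2)\}.
\]
The next two propositions hold under Assumptions~\ref{as:feat}--\ref{as:pol}. Their expectations are conditional on the history before the block.

\begin{proposition}\label{prop:bias}
We have $\|\nabla G_i\|\le U_L$ everywhere. For a block run under $\pi_\theta$,
\[
\|Y_i(\theta)\|\le C_H,\qquad|\EE X_i-G_i(\theta)|\le\beta_H,\qquad\|\EE Y_i(\theta)-\nabla G_i(\theta)\|\le\beta_H .
\]
\end{proposition}

\begin{proposition}\label{prop:diff}
Let $\|\theta-\theta'\|\le\eta$ with $2HD\eta\le1$. For a block run under $\pi_{\theta'}$,
\[
\|Z_i(\theta,\theta')\|\le C_H\eta,\qquad
\|\EE Z_i(\theta,\theta')-\nabla G_i(\theta')+\nabla G_i(\theta)\|\le2\beta_H .
\]
In particular, $\|\nabla G_i(\theta')-\nabla G_i(\theta)\|\le C_H\eta+2\beta_H$.
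\end{proposition}

\subsection{Finite-Time Convergence Results for Algorithm~\ref{alg}}

Assumptions~\ref{as:feat}--\ref{as:pol} are in force in this subsection. Let
\[
\mathcal E=\max_{e,j,i}\ \max\big\{|U_i(e,j)-G_i(\theta_{e,j})|,\ \|W_i(e,j)-\nabla G_i(\theta_{e,j})\|\big\}
\]
be the largest estimation error of the run.

\subsubsection{Convergence of the actor and the multipliers}

\begin{theorem}\label{thm:actor}
Let $\Delta=\max(\mathcal E,1/K)$. On every sample path,
\[
\cR(\hat\theta,\hat\gamma)\le6\kappa\bar M\Delta,\qquad
\Phi(G(\hat\theta))\le\Phi(G(\theta_0))+2\bar M\Delta .
\]
\end{theorem}

\subsubsection{Convergence of the cost and gradient estimates}

\begin{theorem}\label{thm:est}
Suppose that $K^2\ge2HD$ and $3K^3\beta_H\le1$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\[
\mathcal E\le\frac{15\,C_H}{K}\sqrt{\log\frac{4(N+1)K}{\zeta}} .
\]
\end{theorem}

\subsubsection{Convergence rate and sample complexity}

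\begin{corollary}[Upper bound]\label{cor:main}
Let $H$ be the least positive integer with $3K^3\beta_H\le1$. Then both VC-AC and VC-NAC satisfy $\EE\,\cR(\hat\theta,\hat\gamma)^2=\cO(K^{-2}\log^5K)=\tO(T^{-2/3})$. Hence
\[
T=\cO\big(\epsilon^{-3/2}\log^{17/2}(1/\epsilon)\big)
\]
transitions suffice for
\[
\EE\|\nabla_\theta L(\hat\theta,\hat\gamma)\|^2\le\EE\,\cR(\hat\theta,\hat\gamma)^2\le\epsilon .
\]
The constants depend only on $b,k,D,M_m,U_v,N,M,\nu$. They do not depend on $|S|$, $|A|$, $d$ or the quality of the features. The choice $H=\lceil\log^2K\rceil$, which uses no problem constants, also gives $T=\tO(\epsilon^{-3/2})$.
\end{corollary}

\begin{remark}
The proof needs the critic to be bounded, but not to converge. The critic's error enters the bias of $Y_i$ multiplied by $k^{H-1}$. This is why the multi-step estimate removes the floor in \eqref{eq:old}.
\end{remark}

Assumptions~\ref{as:feat}--\ref{as:pol} allow an infeasible problem, so a feasibility guarantee needs more. We use a uniform Mangasarian--Fromovitz condition near the feasible set.

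\begin{assumption}\label{as:cq}
There are $\rho,\sigma>0$ with the following property. If $G_i(\theta)\le\alpha_i+\rho$ for all $i\geq1$, then $\|\sum_{i\ge1}\gamma_i\nabla G_i(\theta)\|\ge\sigma\|\gamma\|_\infty$ for every $\gamma\ge0$ supported on $\{i\ge1:G_i(\theta)\ge\alpha_i-\rho\}$.
\end{assumption}

\begin{corollary}[KKT point]\label{cor:kkt}
Suppose also that Assumption~\ref{as:cq} holds, that $\theta_0$ is feasible, and that $M\ge\max\{2/\rho,\,1+(1+2U_L)/\sigma\}$. Let $\sqrt\epsilon\le\min(1,\rho)$. With $\epsilon^{-3/2}\operatorname{polylog}(1/(\epsilon\zeta))$ transitions, the output satisfies, with probability at least $1-\zeta$,
\[
\|\nabla_\theta L(\hat\theta,\hat\gamma)\|^2\le\epsilon,\qquad
\sum_{i=1}^N(G_i(\hat\theta)-\alpha_i)_+\le\sqrt\epsilon,\qquad
\sum_{i=1}^N\hat\gamma_i|G_i(\hat\theta)-\alpha_i|\le M\sqrt\epsilon .
\]
\end{corollary}

\subsection{A Lower Bound for All Algorithms}

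A \emph{learner} is any randomized rule that chooses each action from the observed history. It announces a pair $(\theta_t,\gamma(t))$ at time $0$ and after each transition. It knows the policy class, and it need not act according to a policy in that class.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. There are a policy class with $d=\cO(\log(1/\epsilon))$ and a finite family of C-MDPs that satisfy Assumptions~\ref{as:feat}--\ref{as:cq} with $b=D=M_m=1$ and $k=1/2$. For every learner and every
\[
T\le c_0\,\epsilon^{-3/2}\log^{-17/2}(1/\epsilon),
\]
some member of the family has
\[
\PP\Big(\min_{0\le t\le T}\|\nabla_\theta L(\theta_t,\gamma(t))\|^2\ge2\epsilon\Big)\ge\frac34 .
\]
In particular, $\min_{t\le T}\EE\|\nabla_\theta L(\theta_t,\gamma(t))\|^2>\epsilon$. The family also satisfies Assumptions 2 and 3 of \cite{pb24}, with TD matrix $-1$ and $\epsilon_{\rm app}=0$.
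\end{theorem}

These C-MDPs have two states and many actions. The actions can be traded for states.

\begin{corollary}\label{cor:two}
For $T\le c_0\,\epsilon^{-3/2}\log^{-29/2}(1/\epsilon)$, the probability bound of Theorem~\ref{thm:lower} also holds for a family with $|A|=2$ and $d=\cO(\log(1/\epsilon))$. This family satisfies Assumptions~\ref{as:feat}--\ref{as:cq} with $b=1$, $D=M_m=2$ and $1/(1-k)=\cO(\log^2(1/\epsilon))$.
\end{corollary}

\begin{remark}
The exponent $3/2$ is therefore optimal even among bounds that depend polynomially on $d$, $|A|$ and the mixing time. The hard family depends on $\epsilon$. The result does not exclude faster rates whose constants are polynomial in $|S||A|$.
\end{remark}

\subsection{Proof Sketch for Theorems~\ref{thm:actor} and~\ref{thm:est}}

Within an epoch, $U$ follows the linear model in \eqref{eq:saddle}. So each step lowers $\Phi(U)$ by at least $\hat r/n$, with no error term. Estimation error is paid only once per epoch, when $U$ is refreshed. Since $\Phi\circ G$ is bounded, some epoch has average residual $\cO(\mathcal E+1/K)$.

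The gradient error within an epoch is, up to a small bias, a martingale with $2K^2$ increments of size $\tO(K^{-2})$. It is therefore $\tO(1/K)$. The actor travels at most unit distance in an epoch, so the error in $U$ has the same order.

\subsection{Proof Sketch for Theorem~\ref{thm:lower}}

We cut a tunnel into a known landscape. The tunnel is a chain of $n\approx\epsilon^{-1/2}$ rooms, and its floor descends with slope about $1/n$. Each room ends in a wall with one small door, whose position is a random key. The rooms and doors are too small to find by guessing. The only clue to a door is a tilt of order $1/n$ in the floor, and reading it from Bernoulli costs takes about $n^2$ samples. Reaching the last room thus takes about $n^3$ samples.

A bounded landscape also has maxima and saddle points, which would be acceptable outputs. We make the landscape periodic and place a copy of the tunnel, or of its negative, at each critical point. Then every approximately stationary point lies at the far end of a tunnel.

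\section{Conclusions}

Up to logarithmic factors, $\epsilon^{-1.5}$ transitions are necessary and sufficient to find an $\epsilon$-stationary point of the Lagrangian of a uniformly ergodic average-cost C-MDP. Actor-critic and natural actor-critic algorithms attain this rate on one trajectory, with no approximation floor and with control of the multipliers. The sharp logarithmic factors and the optimal rate for fixed $d$ are not determined here.

\begin{thebibliography}{99}\small
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{barakat} A. Barakat, I. Fatkhullin, N. He. Reinforcement learning with general utilities: simpler variance reduction and large state-action space. ICML, 2023.
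\bibitem{baxter} J. Baxter, P. Bartlett. Infinite-horizon policy-gradient estimation. \emph{JAIR}, 2001.
\bibitem{bl} S. Bhatnagar, K. Lakshmanan. An online actor-critic algorithm with function approximation for constrained Markov decision processes. \emph{J. Optim. Theory Appl.}, 2012.
\bibitem{borkar} V. Borkar. An actor-critic algorithm for constrained Markov decision processes. \emph{Systems Control Lett.}, 2005.
\bibitem{bm} S. Bubeck, D. Mikulincer. How to trap a gradient flow. \emph{SIAM J. Comput.}, 2024.
\bibitem{cgt} C. Cartis, N. Gould, Ph. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. \emph{SIAM J. Optim.}, 2011.
\bibitem{chen} X. Chen, L. Zhao. Finite-time analysis of single-timescale actor-critic. NeurIPS, 2023.
\bibitem{cui} Y. Cui, Q. Shi, X. Wang, X. Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230.
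\bibitem{curtis} F. Curtis, L. Guo, D. Robinson. A stochastic quadratic penalty method for constrained optimization. arXiv:2612.33247.
\bibitem{dong} Y. Dong, G. Wang, S. Cui. Finite-time analysis of importance-corrected momentum actor-critic over a Markovian trajectory. arXiv:2610.33477.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{ganesh} S. Ganesh, W. Mondal, V. Aggarwal. Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. AISTATS, 2025.
\bibitem{lowdim} \emph{Gradient descent is optimal for nonconvex optimization when $d\ge7$}. arXiv:2612.39689.
\bibitem{hz} A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{Math. Program.}, 2025.
\bibitem{sarah} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
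\bibitem{paczolay} G. Paczolay, M. Papini, A. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
\bibitem{pb24} P. Panda, S. Bhatnagar. Finite-time analysis of three-timescale constrained actor-critic and constrained natural actor-critic algorithms. UAI, 2024. arXiv:2310.16363.
\bibitem{pb25} P. Panda, S. Bhatnagar. Improving sample complexity of critic-actor algorithms. arXiv:2510.04189.
\bibitem{papini} M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, M. Restelli. Stochastic variance-reduced policy gradient. ICML, 2018.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{sutton} R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 1999.
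\bibitem{vavasis} S. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 1993.
\bibitem{wu} Y. Wu, W. Zhang, P. Xu, Q. Gu. A finite-time analysis of two time-scale actor-critic methods. NeurIPS, 2020.
\bibitem{srvr} P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.
\bibitem{xu25} Y. Xu, S. Ganesh, W. Mondal, Q. Bai, V. Aggarwal. Global convergence for average reward constrained MDPs with primal-dual actor critic algorithm. NeurIPS, 2025.
\bibitem{tsivr} J. Zhang, C. Ni, Z. Yu, C. Szepesv\'ari, M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS, 2021.
\end{thebibliography}

\appendix
\section{Preliminaries}

We use two published results. The first is the policy gradient theorem \cite{sutton}. Fix $\theta$ and $i$, and let
\[
V(s)=\sum_{t\ge0}\big(\EE[h_i(t)\mid s_0=s]-G_i(\theta)\big),\qquad
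\delta^*_t=h_i(t)-G_i(\theta)+V(s_{t+1})-V(s_t).
\]
Assumption~\ref{as:erg} gives $|V|\le U_V$, and the definition of $V$ gives $\EE[\delta_t^*\mid s_t]=0$. The function $G_i$ is continuously differentiable, because $\mu_\theta$ is the unique solution of a linear system with continuously differentiable coefficients. The theorem states that
\begin{equation}\label{eq:pg}
\nabla G_i(\theta)=\sum_s\mu_\theta(s)\,g(s),\qquad g(s)=\EE[\Psi_\theta(s_t,a_t)\,\delta^*_t\mid s_t=s].
\end{equation}

The second is \cite[Theorem 3.5]{pinelis}. If $(S_j)$ is a martingale in a Euclidean space with $S_0=0$ and $\|S_j-S_{j-1}\|\le c_j$ for constants $c_j$, then
\begin{equation}\label{eq:pin}
\PP\Big(\max_j\|S_j\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_jc_j^2}\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Since $|\delta_t^*|\le1+2U_V$, we have $\|g(s)\|\le U_L$, and so $\|\nabla G_i\|\le U_L$. The sum in $Y_i$ has absolute value at most $H+2U_v$, because its critic terms telescope. This bounds $\|Y_i\|$. Assumption~\ref{as:erg} gives $|\EE X_i-G_i(\theta)|\le bk^H$.

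Let $\varepsilon(s)=v_i^\top f_s-V(s)$, so that $|\varepsilon|\le U_v+U_V$. The sum in $Y_i$ equals
\[
\sum_{t=H}^{2H-1}\delta_t^*+H(G_i(\theta)-\bar h_i)-\varepsilon(s_H)+\varepsilon(s_{2H}).
\]
Multiply by $\Psi_\theta(s_H,a_H)$ and take expectations. The terms $\delta_t^*$ with $t>H$ contribute zero, by the Markov property. Constants and functions of $s_H$ contribute zero, because the score has mean zero given $s_H$. With $\bar\varepsilon=\sum_s\mu_\theta(s)\varepsilon(s)$, this leaves
\[
\EE Y_i(\theta)=\EE g(s_H)+\EE\big[\Psi_\theta(s_H,a_H)(\varepsilon(s_{2H})-\bar\varepsilon)\big].
\]
By \eqref{eq:pg}, the first term is within $2U_Lbk^H$ of $\nabla G_i(\theta)$. Conditioning on the history up to $s_{H+1}$ bounds the norm of the second by $2D(U_v+U_V)bk^{H-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
We have $|\log w|\le2HD\eta\le1$, so $|w-1|\le4HD\eta$. Hence
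\[
\|Z_i\|\le\|Y_i(\theta')-Y_i(\theta)\|+|w-1|\,\|Y_i(\theta)\|\le(H+2U_v)(M_m+4HD^2)\eta .
\]
The weight $w$ is the density of the law of a block under $\pi_\theta$ with respect to its law under $\pi_{\theta'}$, from the same initial state. So $\EE Z_i=\EE_{\pi_{\theta'}}Y_i(\theta')-\EE_{\pi_\theta}Y_i(\theta)$, and Proposition~\ref{prop:bias} applies to both terms. The last claim follows from the first two.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:actor}}

Both $\Phi(\cdot)$ and $\gap(\cdot,\gamma)$ are $\bar M$-Lipschitz in the supremum norm. Also $\Phi$ is convex, and $0\le\Phi(G(\theta))\le\bar M$.

\begin{lemma}\label{lem:descent}
Each inner iteration lowers $\Phi(U)$ by at least $\hat r/n$.
\end{lemma}
\begin{proof}
Let $U^+_i=U_i+\langle W_i,x\rangle$. We evaluate the value of \eqref{eq:saddle} in two ways. Fixing $x$ and maximizing over the multipliers gives $\Phi(U^+)$. Fixing $\gamma$ and minimizing over the ball gives
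\[
U_0+\sum_{i=1}^N\gamma_i(U_i-\alpha_i)-\|W_\gamma\|_{Q^{-1}}=\Phi(U)-\hat r .
\]
So $\Phi(U^+)=\Phi(U)-\hat r$. The updated vector is $(1-1/n)U+U^+/n$, and convexity finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
Let $\Phi_e=\Phi(U(e,0))$ for $e\le K$, and let $\Phi_{K+1}=\Phi(G(\theta_{K,n}))$. Let $\bar r_e$ be the average of $\hat r$ over epoch $e$. By Lemma~\ref{lem:descent}, $\Phi(U(e,n))\le\Phi_e-\bar r_e$. The vectors $U(e,n)$ and, for $e<K$, $U(e+1,0)$ are within $\Delta$ of $G(\theta_{e,n})$ in every coordinate. Therefore
\begin{equation}\label{eq:epoch}
\Phi_{e+1}\le\Phi_e-\bar r_e+2\bar M\Delta\qquad(1\le e\le K).
\end{equation}
If $\bar r_e>4\bar M\Delta$ for all $e$, then summing \eqref{eq:epoch} and using $K\Delta\ge1$ gives
\[
0\le\Phi_{K+1}<\bar M(1+\Delta)-2K\bar M\Delta\le0,
\]
a contradiction. So there is a first epoch $e$ with $\bar r_e\le4\bar M\Delta$. Applying \eqref{eq:epoch} to the earlier epochs gives $\Phi_e\le\Phi_1$. By Lemma~\ref{lem:descent}, every record of epoch $e$ is then eligible for output. Hence the output record has $\hat r\le4\bar M\Delta$.

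For this record,
\[
\|\nabla_\theta L(\hat\theta,\hat\gamma)\|\le\kappa\|W_{\hat\gamma}\|_{Q^{-1}}+\bar M\Delta,\qquad
\gap(G(\hat\theta),\hat\gamma)\le\gap(U,\hat\gamma)+\bar M\Delta .
\]
Thus $\cR(\hat\theta,\hat\gamma)\le\kappa\hat r+2\bar M\Delta\le6\kappa\bar M\Delta$. Finally, eligibility gives
\[
\Phi(G(\hat\theta))\le\Phi_1+\bar M\Delta\le\Phi(G(\theta_0))+2\bar M\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Put $\iota=\log(4(N+1)K/\zeta)\ge1$ and $\Delta_0=5C_H\sqrt\iota/K$. Fix $e$ and $i$.

The estimate $W_i(e,j)$ is a sum of $n$ terms $Y_i/n$ and $j$ terms $Z_i$. Every actor step has length at most $1/n$, because $Q\succeq I$. So Proposition~\ref{prop:diff} applies with $\eta=1/n$. Subtract from each term its conditional mean given the history before its block. This produces a martingale with at most $2n$ increments, each of norm at most $2C_H/n$. By \eqref{eq:pin}, its norm stays below $4C_H\sqrt\iota/K$ except with probability $2e^{-\iota}$.

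By Propositions~\ref{prop:bias} and~\ref{prop:diff}, the conditional means sum to $\nabla G_i(\theta_{e,j})$ up to an error of at most $(1+2n)\beta_H\le1/K$. Hence, except with probability $2e^{-\iota}$,
\begin{equation}\label{eq:W}
\|W_i(e,j)-\nabla G_i(\theta_{e,j})\|\le\Delta_0\qquad(0\le j\le n).
\end{equation}
The same argument for the terms $X_i/n$ gives $|U_i(e,0)-G_i(\theta_{e,0})|\le\Delta_0$, except with probability $2e^{-\iota}$. By a union bound, both estimates hold for all $e$ and $i$ with probability at least $1-\zeta$.

On this event, consider an inner iteration with direction $x$. By the mean value theorem,
\[
G_i(\theta_{e,j+1})-G_i(\theta_{e,j})=\langle\nabla G_i(\tilde\theta),x\rangle/n
\]
for some $\tilde\theta$ within $1/n$ of $\theta_{e,j}$. Proposition~\ref{prop:diff} and \eqref{eq:W} give
\[
\|\nabla G_i(\tilde\theta)-W_i(e,j)\|\le C_H/n+2\beta_H+\Delta_0\le2\Delta_0 .
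\]
So the error in $U_i$ grows by at most $2\Delta_0/n$ per iteration, and it never exceeds $3\Delta_0$. Thus $\mathcal E\le3\Delta_0$. \qed

\subsection{Proof of Corollaries~\ref{cor:main} and~\ref{cor:kkt}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $H=\cO(\log K)$ and $C_H=\cO(\log^2K)$, so Theorem~\ref{thm:est} applies for large $K$. Use it with $\zeta=K^{-2}$, together with Theorem~\ref{thm:actor}. On the failure event, use the bound $\cR\le\bar MU_L+NM$, which always holds. This gives $\EE\,\cR^2=\cO(K^{-2}\log^5K)$. Take $K$ of order $\epsilon^{-1/2}\log^{5/2}(1/\epsilon)$ and recall that $T=4HK^3$.

If instead $H=\lceil\log^2K\rceil$, both hypotheses of Theorem~\ref{thm:est} again hold for large $K$. Only the powers of the logarithm change.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kkt}]
Write $g_i=G_i(\hat\theta)-\alpha_i$. By Theorems~\ref{thm:actor} and~\ref{thm:est}, the stated number of transitions ensures, with probability at least $1-\zeta$, that
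\[
\cR(\hat\theta,\hat\gamma)\le\sqrt\epsilon,\qquad \Phi(G(\hat\theta))\le J(\theta_0)+\sqrt\epsilon\le2 .
\]
The second inequality gives $g_i\le2/M\le\rho$ for all $i$. Let $I=\{i:g_i\ge-\rho\}$. The bound on the gap gives $\sum_{i\notin I}\hat\gamma_i\le\sqrt\epsilon/\rho\le1$. By Assumption~\ref{as:cq}, every $j\in I$ satisfies
\[
\sigma\hat\gamma_j\le\Big\|\sum_{i\in I}\hat\gamma_i\nabla G_i(\hat\theta)\Big\|\le\|\nabla_\theta L(\hat\theta,\hat\gamma)\|+2U_L\le1+2U_L .
\]
So $M-\hat\gamma_i\ge1$ whenever $g_i>0$. The formula for the gap now shows that $\sum_i(g_i)_+\le\gap(G(\hat\theta),\hat\gamma)$ and $\sum_i\hat\gamma_i|g_i|\le M\gap(G(\hat\theta),\hat\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The symbols introduced from here on are independent of those used for Algorithm~\ref{alg}. Let $n$ be a large integer, and put
\[
m=\lceil6\log_2n\rceil,\quad d=2m+1,\quad\Lambda=1280m,\quad R=64\Lambda n,\quad r=\tfrac1{100},\quad\lambda=100m,\quad B=2\lambda\sqrt d .
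\]
An instance is indexed by \emph{keys} $z=(z_1,\dots,z_{n+1})$, with each $z_j\in\{-1,1\}^m$. Set $z_j=0$ for $j\le0$.

Call a function $F$, not necessarily continuous, \emph{steep at} $y$ if there are a unit vector $e$, a sign $\varsigma\in\{-1,1\}$ and $\eta_0>0$ such that
\[
\varsigma\,[F(y'+\eta e)-F(y')]\le-\eta/3\qquad\text{whenever }\|y'-y\|_\infty\le r\text{ and }0<\eta\le\eta_0 .
\]
Lemmas~\ref{lem:geom}--\ref{lem:periodic} construct a periodic function that is steep outside a hidden set. Lemma~\ref{lem:mdp} turns it into a C-MDP. Lemma~\ref{lem:info} shows that the hidden set is hard to find.

\subsubsection*{The tunnel}

For real $t<n+1$, write $t=j+s$ with $j=\lfloor t\rfloor$. For $x\in\RR^m$ define
\begin{align*}
c(t)&=2(1-s)z_{j-1}+(1+s)z_j, & \phi(t,x)&=\|x-c(t)\|_\infty-s-\tfrac12,\\
g(t)&=c(t)+sz_{j+1}, & \ell(t,x)&=\Lambda\big(\tfrac18\|x-g(t)\|_\infty-t-2\big).
\end{align*}
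The tunnel is
\[
\cT=\{(t,x):-1\le t\le n+\tfrac12,\ \phi(t,x)\le0\}.
\]
Its cross-section is a cube that widens on each unit interval and then shrinks abruptly to a door. The floor $\ell$ tilts toward the curve $g$, which passes through the doors.

\begin{lemma}\label{lem:geom}
The following hold.
\begin{enumerate}
\item[(a)] $g$ is $4$-Lipschitz in the supremum norm, and $\|g\|_\infty\le3$.
\item[(b)] $\phi$ is convex in $x$, and $\phi(t,x)\le\|x-g(t)\|_\infty-\frac12$.
\item[(c)] $\phi(t-\eta,x)\le\phi(t,x)+4\eta$ for all $\eta\ge0$.
\item[(d)] On $\cT$, $\|x\|_\infty\le\frac72$ and $-\Lambda(n+\frac52)\le\ell<0$.
\item[(e)] If $\phi(t,x)\le0$ and $j\ge1$, then $z_j=\operatorname{sign}(x-2(1-s)z_{j-1})$, coordinatewise.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At an integer $j$, both one-sided limits of $g$ equal $2z_{j-1}+z_j$. Between integers, $g'=-2z_{j-1}+z_j+z_{j+1}$. Also $\|c(t)\|_\infty\le3-s$.

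(b) Convexity is clear. The bound follows from $\|g(t)-c(t)\|_\infty\le s$.

(c) On each interval $[j,j+1)$, $\phi$ is $4$-Lipschitz in $t$. At an integer $j$, its left limit satisfies
\[
\|x-2z_{j-1}\|_\infty-\tfrac32\le\|x-2z_{j-1}-z_j\|_\infty-\tfrac12=\phi(j,x).
\]

(d) On $\cT$ we have $\|x\|_\infty\le(3-s)+s+\frac12$ and $\|x-g(t)\|_\infty\le2s+\frac12\le\frac52$. The bounds on $\ell$ follow from $-1\le t\le n+\frac12$.

(e) Each coordinate of $x-2(1-s)z_{j-1}$ is within $s+\frac12$ of the corresponding coordinate of $(1+s)z_j$.
\end{proof}

Identify $(t,x)$ with the point $u=(\Lambda(t+\frac12),x)\in\RR^{m+1}$. Steepness is always measured in the coordinates $u$. Define
\[
f_z(u)=\begin{cases}\ell(t,x),&(t,x)\in\cT,\\ \|u\|_1,&\text{otherwise,}\end{cases}
\qquad
E_z=\{u:\ n+\tfrac14<t\le n+\tfrac34,\ \|x-g(t)\|_\infty\le\tfrac14\}.
\]

\begin{lemma}\label{lem:gadget}
$f_z$ is steep at every point outside $E_z$.
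\end{lemma}
\begin{proof}
By Lemma~\ref{lem:geom}(d), $f_z(u)\le\|u\|_1$ everywhere. This gives the following rule. Suppose a translation keeps tunnel points in the tunnel, lowers $\ell$ by at least $a$ at those points, and lowers $\|u\|_1$ by at least $a$. Then it lowers $f_z$ by at least $a$.

Let $(t^0,x^0)$ lie outside $E_z$, and let $(t,x)$ be any point of its $r$-neighborhood. Then $|t-t^0|\le r$ and $\|x-x^0\|_\infty\le r$. By Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:near}
\|(x-g(t))-(x^0-g(t^0))\|_\infty\le5r=\tfrac1{20}\qquad\text{if }t^0\le n+\tfrac34 .
\end{equation}
In each case below, the translation depends only on $(t^0,x^0)$, and $\eta$ is small uniformly over the neighborhood.

\emph{Case 1: $\|x^0\|_\infty>4$.} The neighborhood is at positive distance from $\cT$. Moving the largest coordinate of $x^0$ toward zero lowers $f_z$ at rate $1$.

\emph{Case 2: $t^0>n+\frac34$.} Again the neighborhood is at positive distance from $\cT$. Decreasing the first coordinate of $u$ lowers $f_z$ at rate $1$.

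\emph{Case 3: $t^0<-\frac34$.} Increase the first coordinate of $u$. For $t\in[-1,0)$ we have $c=g=0$, and the cross-sections grow with $t$. So tunnel points stay in the tunnel. Both $\ell$ and $\|u\|_1$ fall at rate $1$.

\emph{Case 4: $-\frac34\le t^0\le n+\frac14$ and $\|x^0-g(t^0)\|_\infty\le\frac14$.} By \eqref{eq:near} and Lemma~\ref{lem:geom}(a,b), the neighborhood and its small translates lie in $\cT$. Increasing the first coordinate of $u$ lowers $\ell$ at rate at least $1-\frac48=\frac12$.

\emph{Case 5: $-\frac34\le t^0\le-\frac14$ and $\|x^0\|_\infty>\frac14$.} Here $c=g=0$. Let $I=\{i:|x_i^0|>2r\}$, and move each coordinate in $I$ a distance $\eta$ toward zero. The translation has length $\eta\sqrt{|I|}$, and it lowers $\|u\|_1$ by $\eta|I|$. The other coordinates of $x$ have absolute value at most $3r$, so $\|x\|_\infty$ falls by $\eta$. Thus tunnel points stay in the tunnel and $\ell$ falls by $160m\eta$. The rate is at least $1$.

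\emph{Case 6: $-\frac14<t^0\le n+\frac34$, $\|x^0\|_\infty\le4$ and $\|x^0-g(t^0)\|_\infty>\frac14$.} We move backward and toward the curve. Put $v=g(t^0)-x^0$ and $\bar x=x+v$, and let
\[
(t_\eta,x_\eta)=\big(t-\tfrac{\eta}{160},\ x+\eta v\big),\qquad\text{so that}\quad x_\eta=(1-\eta)x+\eta\bar x .
\]
In the coordinates $u$ this is the translation $\eta(-8m,v)$. Since $\|v\|_\infty\le7$, its length is at most $11m\eta$. By \eqref{eq:near},
\[
\|\bar x-g(t)\|_\infty\le\tfrac1{20},\qquad\|x-g(t)\|_\infty\ge\tfrac15,\qquad\|\bar x\|_\infty\le4 .
\]
Lemma~\ref{lem:geom}(b,c) gives
\[
\phi(t_\eta,x_\eta)\le(1-\eta)\phi(t,x)-\tfrac9{20}\eta+\tfrac1{40}\eta ,
\]
so tunnel points stay in the tunnel. Convexity and Lemma~\ref{lem:geom}(a) give
\[
\|x_\eta-g(t_\eta)\|_\infty\le\|x-g(t)\|_\infty-\tfrac3{20}\eta+\tfrac1{40}\eta=\|x-g(t)\|_\infty-\tfrac18\eta .
\]
Hence $\ell$ falls by at least $\Lambda\eta(\frac1{64}-\frac1{160})=12m\eta$. The first coordinate of $u$ is positive and falls by $8m\eta$, while $\|x_\eta\|_1\le\|x\|_1+4m\eta$. So $\|u\|_1$ falls by at least $4m\eta$. The rate is at least $\frac4{11}>\frac13$.

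These cases cover the complement of $E_z$.
\end{proof}

\subsubsection*{A periodic function}

Each $y\in\RR^d$ lies in a unique cell $o+[-R/2,R/2)^d$ with $o\in R\ZZ^d$. Let $\sigma_i=(-1)^{o_i/R}$. On this cell, the function $F_0(y)=\sum_i\operatorname{dist}(y_i,2R\ZZ)$ satisfies
\[
F_0(y)=F_0(o)+\sum_i\sigma_i|y_i-o_i| .
\]
Since $d=2m+1$, at least $m+1$ of the signs $\sigma_i$ share a common value $\sigma(y)$. Let $u(y)\in\RR^{m+1}$ list the coordinates of $y-o$ at the first $m+1$ such indices. Let $u'(y)\in\RR^m$ list the remaining ones. None of this depends on $z$. Define
\begin{equation}\label{eq:F}
F_z(y)=F_0(y)+\sigma(y)\,\chi(u'(y))\,\big[f_z(u(y))-\|u(y)\|_1\big],
\end{equation}
where $\chi(u')=\min\{1,(2-8\|u'\|_\infty/R)_+\}$.

\begin{lemma}\label{lem:periodic}
$F_z$ is $2R$-periodic in each coordinate, and $|F_z|\le2dR$. It is steep at every $y$ with $u(y)\notin E_z$.
\end{lemma}
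\begin{proof}
Periodicity is immediate. The bracket in \eqref{eq:F} vanishes off $\cT$. By Lemma~\ref{lem:geom}(d), on $\cT$ we have $\|u\|_1\le\Lambda(n+\frac32)\le R/4$. So the bracket has absolute value at most $\Lambda(2n+4)\le R/16$. This proves the bound on $F_z$. It also shows that $F_z=F_0$ at any point with a coordinate farther than $R/4$ from $R\ZZ$.

If $|y_i-o_i|>R/4+1$ for some $i$, then $F_z=F_0$ within supremum distance $1$ of $y$. There $F_0$ has constant slope $1$ or $-1$ in coordinate $i$.

Otherwise, all points within supremum distance $1$ of $y$ lie in the same cell. Suppose some coordinate of $u'(y)$ exceeds $1$ in absolute value. Along that coordinate, $F_0$ has constant slope $1$ or $-1$ near $y$. The second term of \eqref{eq:F} changes at rate at most $(8/R)(R/16)=\frac12$. So $F_z$ is steep at $y$.

In the remaining case, $\chi=1$ near $y$. There $F_z$ equals $\sigma(y)f_z(u)$ plus a function of $u'$, and Lemma~\ref{lem:gadget} applies.
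\end{proof}

\subsubsection*{The C-MDP}

Divide the torus $(\RR/2R\ZZ)^d$ into $2^{md}$ cubes of side $w=2R\,2^{-m}$. These cubes are the actions. Let $\xi$ have the product logistic density
\[
\psi(\xi)=\prod_{i=1}^d\frac\lambda2\operatorname{sech}^2(\lambda\xi_i).
\]
In every state, $\pi_\theta$ chooses the cube that contains $\theta/B+\xi$ modulo $2R$. This policy class does not depend on $z$.

Let $\bar F_z$ be the periodic function equal on each cube to the average of $F_z$ over that cube. The cost $h_0$ of action $a$ is Bernoulli with mean
\[
\frac12+\frac{\bar F_z(a)}{8dR}\in\Big[\frac14,\frac34\Big].
\]
All constraint costs are zero and all thresholds are $1$. Hence $\nabla_\theta L=\nabla J$ for every $\gamma$, and Assumption~\ref{as:cq} holds with $\rho=\frac12$.

The states are uniform on $\{-1,1\}$ and independent of everything earlier, and the costs do not depend on them. The feature of state $s$ is the scalar $s$. So Assumptions~\ref{as:feat} and~\ref{as:erg} hold with $b=1$ and $k=\frac12$. The TD matrix of \cite{pb24} is $\EE[s_t(s_{t+1}-s_t)]=-1$. The differential value function and the TD fixed point are both zero, so $\epsilon_{\rm app}=0$.

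\begin{lemma}\label{lem:mdp}
(a) For every nonempty set $A'$ of actions, the gradient and Hessian of $\log\pi_\theta(A')$ have norm at most $1$. In particular, Assumption~\ref{as:pol} holds with $D=M_m=1$.

(b) For all large $n$, if $u(\theta/B)\notin E_z$, then $\|\nabla J(\theta)\|\ge1/(32dRB)$.
\end{lemma}
\begin{proof}
Direct differentiation gives
\begin{equation}\label{eq:kernel}
\|\nabla\log\psi\|\le B,\qquad-2\lambda^2I\preceq\nabla^2\log\psi\preceq0,\qquad\|\nabla^2\psi\|\le2B^2\psi .
\end{equation}
These bounds justify differentiating under the integrals below.

(a) The probability $\pi_\theta(A')$ is the integral of $\psi(y-\theta/B)$ over a fixed set. Let $\mathsf s=\nabla_\theta\log\psi(y-\theta/B)$. By \eqref{eq:kernel}, $\|\mathsf s\|\le1$ and $-I\preceq\nabla_\theta\mathsf s\preceq0$. The gradient of $\log\pi_\theta(A')$ is $\EE[\mathsf s\mid A']$. Its Hessian is $\EE[\nabla_\theta\mathsf s\mid A']+\operatorname{Cov}(\mathsf s\mid A')$, which lies between $-I$ and $I$.

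(b) Put $y=\theta/B$. Since $\psi$ is even, $J(\theta)=\frac12+(\bar F_z*\psi)(y)/(8dR)$. It suffices to show that $\|\nabla(\bar F_z*\psi)(y)\|\ge\frac14$.

First consider $F_z*\psi$. Split $\psi=\psi_0+\psi_1$, where
\[
\psi_0(\xi)=\psi(\xi)\min\{1,(2-2\|\xi\|_\infty/r)_+\}.
\]
Then $\psi_0$ is supported in $\|\xi\|_\infty\le r$. Let $\tau=\PP(\|\xi\|_\infty>r/2)$, so that $\tau\le2de^{-\lambda r}\le2dn^{-6}$. We have $\int\psi_0\ge1-\tau$ and $\int\|\nabla\psi_1\|\le(B+200)\tau$.

By Lemma~\ref{lem:periodic}, $F_z$ is steep at $y$, with some direction $e$ and sign $\varsigma$. For small $\eta$,
\[
\varsigma\big[(F_z*\psi_0)(y+\eta e)-(F_z*\psi_0)(y)\big]\le-(1-\tau)\eta/3 .
\]
The function $F_z*\psi_1$ is Lipschitz with constant $2dR(B+200)\tau$. Letting $\eta\to0$ gives
\[
\|\nabla(F_z*\psi)(y)\|\ge(1-\tau)/3-2dR(B+200)\tau=\tfrac13-o(1).
\]

Next we replace $F_z$ by $\bar F_z$. The gradient changes by $\int(\bar F_z-F_z)(y')\,\nabla\psi(y-y')\,dy'$. The first factor has integral zero on each cube. So on each cube we may subtract from the second factor its value at the center. By \eqref{eq:kernel}, what remains has norm at most $2B^2w\sqrt d\,e^{Bw\sqrt d}\,\psi(y-y')$. The change in the gradient is therefore at most
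\[
8dRB^2w\sqrt d\,e^{Bw\sqrt d}=o(1),
\]
because $w\le2Rn^{-6}$, $R=\cO(n\log n)$, and $d,B$ are polylogarithmic in $n$. Both $o(1)$ terms are uniform in $y$ and $z$.
\end{proof}

\subsubsection*{The information bound}

\begin{lemma}\label{lem:info}
Let the keys be independent and uniform, and let $T=d^2n^3$. For every learner,
\[
\PP\big(u(\theta_t/B)\in E_z\text{ for some }0\le t\le T\big)\le\sqrt6\,d/n .
\]
\end{lemma}
\begin{proof}
The states carry no information about $z$, so we treat them as part of the learner's randomness. The cost of an action can be generated in two steps. First draw a uniform \emph{query point} $y$ in the chosen cube. Then draw a Bernoulli variable with mean $\frac12+F_z(y)/(8dR)$.

Split the $T$ transitions into phases $l=0,\dots,n-1$, each of length $T_0=d^2n^2$. Define $F_z^l$ as $F_z$, but with $\cT$ replaced by $\cT\cap\{t<l+1\}$. This truncated tunnel depends only on $z_1,\dots,z_l$. Its floor depends in addition on $z_{l+1}$, through $g$. Let $F_z^{l,0}$ be the function obtained from $F^l_z$ by setting $z_{l+1}=0$. The proof of the bound $|F_z|\le2dR$ applies to both functions, and
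\begin{equation}\label{eq:weak}
\frac{|F_z^l-F_z^{l,0}|}{8dR}\le\frac{\Lambda/8}{8dR}=\frac1{4096\,dn}.
\end{equation}

Call $y$ \emph{$l$-deep} if the pair $(t,x)$ corresponding to $u(y)$ satisfies $l+1\le t<n+1$ and $\phi(t,x)\le0$. If $y$ is not $l$-deep, then $F_z(y)=F_z^l(y)$. If $u(y)\in E_z$, then $y$ is $l$-deep for every $l\le n-1$, by Lemma~\ref{lem:geom}(b).

Consider an auxiliary experiment, with law $\PP'$, in which the costs in phase $l$ are generated from $F_z^l$. Let $\mathcal B_l$ be the event that some query point or some announced point $\theta_t/B$ of phase $l$ is $l$-deep. We count $\theta_0$ in phase $0$. Run the real and auxiliary experiments with the same keys and the same randomness. If no $\mathcal B_l$ occurs in the auxiliary experiment, the two runs coincide and no announced point has $u(\theta_t/B)\in E_z$. So it suffices to bound $\sum_l\PP'(\mathcal B_l)$.

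Fix $l$ and stop the experiment at the end of phase $l$. Let $\mathbb Q$ be the law obtained by using $F_z^{l,0}$ in that phase, with the earlier phases unchanged. Under $\mathbb Q$, the keys $z_{l+1},\dots,z_{n+1}$ are independent of the run and of $z_1,\dots,z_l$, taken together. Consider one point of the run, with $j=\lfloor t\rfloor\in\{l+1,\dots,n\}$. Given that point and $z_{j-1}$, Lemma~\ref{lem:geom}(e) shows that at most one value of $z_j$ makes it $l$-deep. The phase has at most $3T_0$ points, so
\[
\mathbb Q(\mathcal B_l)\le3T_0\,2^{-m}.
\]

The ratio $d\PP'/d\mathbb Q$ is a product of $T_0$ Bernoulli likelihood ratios. A factor with means $p'$ under $\PP'$ and $q$ under $\mathbb Q$ has conditional second moment $1+(p'-q)^2/(q(1-q))$. Since $q\in[\frac14,\frac34]$, successive conditioning and \eqref{eq:weak} give
\[
\EE_{\mathbb Q}\Big[\Big(\frac{d\PP'}{d\mathbb Q}\Big)^2\Big]\le\Big(1+\frac{16}{3\,(4096\,dn)^2}\Big)^{T_0}\le2 .
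\]
By the Cauchy--Schwarz inequality, $\PP'(\mathcal B_l)\le(6T_02^{-m})^{1/2}\le\sqrt6\,d/n^2$. Summing over the $n$ phases proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose the largest $n$ with $(32dRB)^{-2}\ge2\epsilon$. Since $dRB$ is of order $n\log^{7/2}n$, this $n$ is of order $\epsilon^{-1/2}\log^{-7/2}(1/\epsilon)$. So $d=\cO(\log(1/\epsilon))$, and $d^2n^3$ is of order $\epsilon^{-3/2}\log^{-17/2}(1/\epsilon)$.

For small $\epsilon$ we have $\sqrt6\,d/n\le\frac14$. By Lemma~\ref{lem:info} and averaging, there is a fixed $z$ for which, with probability at least $\frac34$, no $t\le d^2n^3$ has $u(\theta_t/B)\in E_z$. On this event, Lemma~\ref{lem:mdp}(b) gives $\|\nabla_\theta L(\theta_t,\gamma(t))\|^2\ge2\epsilon$ for all such $t$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}

Label the actions above by bit strings of length $q=md$. The new states are the bit strings of length at most $q$, and the new actions are $0$ and $1$. The dynamics are as follows.
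\begin{itemize}
\item From a string of length less than $q$, the chosen bit is appended with probability $1-1/q$. Otherwise the state becomes the empty string. The cost is zero.
\item From a string of length $q$, the state becomes the empty string. The cost $h_0$ is that of the original action with this label.
\end{itemize}
The constraints are as before, and any features satisfying Assumption~\ref{as:feat} may be used.

The new policy draws the next bit from its conditional law under $\pi_\theta$, given the current prefix. At full-length strings it is uniform. Each conditional probability is a ratio $\pi_\theta(A'')/\pi_\theta(A')$, so Lemma~\ref{lem:mdp}(a) gives $D=M_m=2$. Every state moves to the empty string with probability at least $1/q$. Coupling at such a move gives Assumption~\ref{as:erg} with $b=1$ and $k=1-1/q$.

The stationary probability of length $i$ is proportional to $(1-1/q)^i$, whatever $\theta$ is. So full length has a fixed probability $p_q\ge1/(4(q+1))$. Given full length, the string has law $\pi_\theta$. The new objective is therefore $p_qJ(\theta)$.

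Each new transition can be simulated with at most one transition of the original C-MDP, so Lemma~\ref{lem:info} still applies. Choose the largest $n$ with $(128(q+1)dRB)^{-2}\ge2\epsilon$. Then $n$ is of order $\epsilon^{-1/2}\log^{-11/2}(1/\epsilon)$, and $d^2n^3$ is of order $\epsilon^{-3/2}\log^{-29/2}(1/\epsilon)$. We conclude as in the proof of Theorem~\ref{thm:lower}, decreasing $c_0$ and $\epsilon_0$ if necessary. \qed

\end{document}
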